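# The Cost of Stimulus Mixing in Neural Population Codes at Every Set Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A cortical neuron presented with several objects often responds with a weighted average of its responses to each one. Orhan and Ma (2015) proved that such mixing lowers encoding accuracy for two stimuli in a large homogeneous population with additive noise. They treated larger set sizes and Poisson-like noise numerically. Here, we extend their theorem to any number $N$ of stimuli, finite populations and arbitrary tuning functions, and we determine the size of the loss when the weights are random. For every stimulus configuration, mixing multiplies the estimation variance of stimulus $i$ by a factor of order $N^2/(1+ND+NO_i)$, where $D$ measures the dispersion of the stimuli and $O_i$ measures how much stimulus $i$ differs from the others. The upper and lower bounds match, with constants independent of the set size, the population size, the tuning functions and the stimuli. We also show that the additive noise assumption is essential. With Poisson-like noise in the same two-stimulus model, the cost need not be monotone in the amount of mixing, and mixing can reduce the variance by a factor arbitrarily close to four.

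## Introduction

A visual receptive field usually contains more than one object. In areas MT and IT, the resulting response is often close to a weighted average of the responses to the separate objects (Recanzone et al., 1997; Zoccolan et al., 2005). How accurately can the objects be recovered from such a code?

Eurich (2002) studied this question using Fisher information. Orhan and Ma (2015) analyzed two correlated groups of neurons that mix two stimuli with weights $w$ and $1-w$. For additive noise and large populations, they proved that the estimation variance increases as $w$ falls from $1$ to $1/2$. Their computations suggested the same behavior under Poisson-like noise. Using random weights and up to six identical stimuli, they also found that the variance grows with set size. Later studies examined errors in working memory (Matthey et al., 2015), decoding biases (Keemink and van Rossum, 2017) and the benefits of nonlinear mixing (Johnston et al., 2020; Subramaniam et al., 2026). To our knowledge, neither numerical finding has been settled analytically.

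We address both questions. After extending the monotonicity theorem to all set sizes (Theorem 1), we prove our main result, which gives the order of the cost of random mixing for every stimulus configuration (Theorem 2). We then identify what survives under Poisson-like noise (Theorem 3).

## Materials and Methods

### The encoding model and its Fisher information

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Number of stimuli and of groups; neurons per group |
| $W$ | Matrix of mixing weights |
| $A$, $B$ | Within-group and across-group noise covariances |
| $P=I-\mathbf 1\mathbf 1^T/N$ | Centering projection |
| $z_j$ | Normalized derivative profile of stimulus $j$ |
| $\pi_i$, $\mathcal C_i$ | Normalized precision; cost of mixing |
| $D$, $O_i$ | Dispersion; oddness of stimulus $i$ |

*Table 1. Main notation.*

There are $N\ge2$ stimuli and $N$ groups of $n$ neurons. Group $a$ has mean response $\sum_jW_{aj}\mathbf f(s_j)$. The weights are nonnegative, and each row of $W$ sums to one. The vector $\mathbf f$ of tuning functions is differentiable, with $\mathbf f'(s_j)\ne0$.

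Until the last subsection, the noise is additive and Gaussian. Its covariance is $A$ within a group and $B$ between distinct groups, where $A-B\succ0$ and $0\preceq B\preceq\kappa(A-B)$. The model of Orhan and Ma has

$$A=\sigma^2[(1-c_0)I+c_0E],\qquad B=\sigma^2\beta c_0E,\qquad E_{kl}=e^{-|\phi_k-\phi_l|/L},$$

where the $\phi_k$ are preferred stimuli and distances are angular. For $\beta<1$, one can take $\kappa=\beta/(1-\beta)$ for every $n$.

Let $\mathcal I$ be the Fisher information matrix (FIM). The asymptotic variance is $\mathrm{Var}_W(\hat s_i)=1/\min_{v_i=1}v^T\mathcal Iv$, which equals $(\mathcal I^{-1})_{ii}$ when $\mathcal I$ is invertible. The *cost of mixing* is

$$\mathcal C_i(W)=\mathrm{Var}_W(\hat s_i)/\mathrm{Var}_I(\hat s_i).$$

Let $z_j$ be the unit vector along $(A-B)^{-1/2}\mathbf f'(s_j)$, and put $\tilde B=(A-B)^{-1/2}B(A-B)^{-1/2}$. For $v\in\mathbb R^N$, let $V$ be the matrix with rows $v_jz_j^T$. The whitened noise covariance is $P\otimes I+(I-P)\otimes(I+N\tilde B)$. After each stimulus coordinate is rescaled, the FIM therefore has the quadratic form

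$$q_W(v)=\|PWV\|_F^2+\|(I-P)WV(I+N\tilde B)^{-1/2}\|_F^2.\tag{1}$$

Write $\pi_i(W)=\min_{v_i=1}q_W(v)$, so that $\mathcal C_i(W)=\pi_i(I)/\pi_i(W)$. With $H=W^T(I+\mathbf 1\mathbf 1^T)^{-1}W$, we have

$$\frac{\mathrm{Tr}(V^THV)}{1+\kappa}\le q_W(v)\le\|WV\|_F^2,\qquad \frac1{1+\kappa}\le\pi_i(I)\le1.\tag{2}$$

The lower bound on $\pi_i(I)$ follows by observing group $i$ alone. The other bounds follow from Equation 1.

### The effect of further mixing on encoding accuracy

**Theorem 1.** *Let $W$ be invertible, and let $T$ be doubly stochastic with positive entries. For all $N$, $n$, tuning functions, stimuli and $i$,*

$$1<\frac{\mathrm{Var}_{TW}(\hat s_i)}{\mathrm{Var}_W(\hat s_i)}\le\sigma_{\min}(T)^{-2}.$$

*Moreover, the output distribution of any decoder for $TW$ can be reproduced, at all stimuli, by a randomized decoder for $W$.*

**Proof:** We have $PT=TP$ and $(I-P)T=I-P$. Replacing $W$ by $TW$ thus preserves the second term of Equation 1 and changes the first to $\|TPWV\|_F^2$. This gives the upper bound.

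The Perron–Frobenius theorem, applied to $T^TT$, gives $\|TP\|<1$. The strict lower bound follows if $PWV\ne0$ at the minimizer defining $\pi_i(W)$. Suppose instead that $PWV=0$. Since $W^{-1}\mathbf 1=\mathbf 1$, we get $V=\mathbf 1z_i^T$. For $j\ne i$,

$$v_j\frac{\partial q_W}{\partial v_j}=2\Big(\sum_aW_{aj}\Big)z_i^T(I+N\tilde B)^{-1}z_i>0,$$

which contradicts minimality.

The last assertion uses the standard construction for comparing Gaussian experiments (Hansen and Torgersen, 1974). The noise in each group is the sum of a shared vector with covariance $B$ and a private vector with covariance $A-B$. Apply $T$ across the groups and add independent Gaussian noise with covariance $(I-TT^T)\otimes(A-B)$. The result has exactly the response distribution of the code $TW$. ∎

### The cost of random mixing

Let $X$ be an $N\times N$ matrix with independent, identically distributed, nonnegative entries having mean one, a bounded density and a finite fourth moment. Let $S$ be the diagonal matrix of its row sums, and set $W=S^{-1}X$. Exponential entries give independent rows that are uniform on the probability simplex, as in Figure 7C of Orhan and Ma.

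For unit vectors, put $d(z,z')=\sqrt{1-\langle z,z'\rangle^2}=\|zz^T-z'z'^T\|_F/\sqrt2$. This satisfies the triangle inequality. Define

$$D=\min_{J,\,e}\bigg\{1-\frac{|J|}N+\Big(\frac1N\sum_{j\in J}d(z_j,e)^2\Big)^{1/2}\bigg\},\qquad O_i=\frac1N\sum_jd(z_i,z_j)^2,\tag{3}$$

where $J$ ranges over subsets of $\{1,\dots,N\}$ and $e$ over unit vectors. Thus $D$ adds the fraction of discarded outliers to the spread of the remaining profiles. Both $D$ and $O_i$ lie in $[0,1]$.

**Theorem 2.** *For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$ and the law of the entries of $X$, with the following property. Fix any $N$, $n$, tuning functions, covariances, stimuli and index $i$. With probability at least $1-\epsilon$ over the weights,*

$$\frac1{C_\epsilon(1+\kappa)}\,\frac{N^2}{1+ND+NO_i}\;\le\;\mathcal C_i(W)\;\le\;C_\epsilon(1+\kappa)\,\frac{N^2}{1+ND+NO_i}.\tag{4}$$

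The rest of this subsection proves the theorem. By Equation 2, it suffices to bound $\pi_i=\pi_i(W)$. Positive constants $c,C$ depend only on the law of the entries, and $c_\epsilon,C_\epsilon$ may also depend on $\epsilon$.

For bounded $N$, the claim follows from $\lambda_{\min}(H)/(1+\kappa)\le\pi_i\le N$, because $H\succ0$ almost surely. We therefore assume that $N$ is large.

**Probabilistic tools:** Let $x_j$ be the columns of $X$, let $\nu$ be the variance of an entry, and put $\Xi=X-\mathbf 1\mathbf 1^T$. A finite fourth moment implies $\|\Xi\|/\sqrt N\to2\sqrt\nu$ in probability (Yin et al., 1988). Together with a fourth-moment bound on each row sum, this shows that the event

$$\mathcal E=\{\|\Xi\|\le b\sqrt N,\ \ N/2\le S_{aa}\le2N\text{ for all }a\},\qquad b=3\sqrt\nu,$$

has probability tending to one.

We also use Theorem 1.1 of Rudelson and Vershynin (2015): if a vector has independent coordinates with densities at most $K_0$, its orthogonal projection onto any $k$-dimensional subspace has density at most $(C_0K_0)^k$, where $C_0$ is absolute.

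Let $x$ have independent coordinates distributed as the entries of $X$. For a projection $\Pi$ of rank $k$, the volume of a ball then gives $\Pr(\|\Pi x\|\le u\sqrt k)\le(Cu)^k$. Now let $G\ne0$ be a nonnegative combination of projections of rank at least $m$, and put $Z=x^TGx/\mathrm{Tr}\,G$. Integrating the probability bound and applying Jensen's inequality gives

$$\mathbb EZ^{-t/2}\le C^t\frac m{m-t}\qquad(0<t<m).$$

Every $G\succeq0$ can be written as $\sum_k(\lambda_k-\lambda_{k+1})\Pi_k$, where the eigenvalues are decreasing and $\Pi_k$ projects onto the first $k$ eigenvectors. We obtain three consequences.

- **(S1)** For every nonzero $G\succeq0$, $\mathbb EZ^{-1/4}\le C$.
- **(S2)** If $0\preceq G\preceq I$ and $\mathrm{Tr}\,G\ge4$, then $\mathbb EZ^{-1}\le C$. Indeed, deleting the terms $k=1,2$ removes at most $2$ from the trace.
- **(S3)** If all the projections have rank at least $m\ge2$, then $\Pr(Z\le u^2)\le m(Cu)^{m-1}$.

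**Differences between the profiles regularize the FIM:** The following estimate holds however close the profiles are to one another.

**Lemma.** *For any unit vectors $z_1,\dots,z_N$, there is a nonrandom unit vector $e$ such that*

$$\|PXV\|_F^2\ge cN\sum_jv_j^2\,d(z_j,e)^2\quad\text{for all }v\tag{5}$$

*with probability tending to one, uniformly in $n$ and in the $z_j$.*

*Proof.* We first treat well-separated vectors, splitting the sphere into sparse and remaining parts as in Litvak et al. (2005). We then reduce to this case by a linear change of coordinates, in the spirit of Forster (2002).

Given unit vectors $y_j$, let $U_v$ have rows $v_jy_j^T$, and put $F(v)=\|PXU_v\|_F/\sqrt N$. Since $PX=P\Xi$, this seminorm is at most $b\|v\|$ on $\mathcal E$. For a fixed unit vector $v$, the quantity $NF(v)^2$ is a quadratic form in the entries of $X$, with matrix $P\otimes U_vU_v^T$ and trace $N-1$. By (S3),

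$$\Pr(F(v)\le u)\le N(Cu)^{N-2}.\tag{6}$$

Suppose also that $\|U_v\|^2\le1-\eta^2$. Deleting the rank-one term from the decomposition of $U_vU_v^T$ leaves a form with trace at least $(N-1)\eta^2$, whose projections have rank at least $2(N-1)$. Hence

$$\Pr(F(v)\le u)\le2N(Cu/\eta)^{2N-3}.\tag{7}$$

Call $v$ *sparse* if at most $N/2$ of its entries are nonzero. The sparse unit vectors have a $\theta$-net of size at most $2^N(3/\theta)^{N/2}$. Apply Equation 6 on this net with $u=2b\theta$. For a small constant $\theta<1$, the union bound tends to zero. Thus, with probability tending to one,

$$F(v)\ge b\theta\|v\|\quad\text{for all sparse }v.\tag{8}$$

Call the $y_j$ *spread* if, for every unit vector $h$, at most $N/2$ of them satisfy $d(y_j,h)<1/8$. Assume this, and put $\eta=\theta/32$. If a unit vector $v$ has $\|U_v\|^2>1-\eta^2$, the top right singular vector $h$ of $U_v$ satisfies $\sum_jv_j^2d(y_j,h)^2<\eta^2$. Then $v$ is within $8\eta=\theta/4$ of a sparse vector, and Equation 8 gives $F(v)\ge b\theta/2$.

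The remaining unit vectors contain a $\theta'$-net of size at most $(3/\theta')^N$. Equation 7 with $u=2b\theta'$ handles them when $\theta'$ is a sufficiently small constant. For spread vectors we conclude that, with probability tending to one,

$$F(v)\ge c\|v\|\quad\text{for all }v.\tag{9}$$

Now let $r\in[0,1]$ be the smallest radius for which some unit vector $e$ satisfies $d(z_j,e)\le r$ for more than $N/2$ indices. Fix such an $e$, and put

$$\Phi=r\,ee^T+(I-ee^T).$$

Write $\Phi z_j=a_jy_j$, where $y_j$ is a unit vector and $a_j\ge d(z_j,e)$. Since $\Phi$ is a contraction,

$$\|PXV\|_F\ge\|PXV\Phi\|_F=\sqrt N\,F\big((a_jv_j)_j\big).$$

If $r=0$, the vector $(a_jv_j)_j$ is sparse, and Equation 8 finishes the proof. If $r>0$, Equation 9 finishes it once we show that the $y_j$ are spread.

Suppose that a set $J_1$ of more than $N/2$ indices satisfies $d(y_j,h)<1/8$. Some $l\in J_1$ has $d(z_l,e)\le r$, and $d(y_j,y_l)<1/4$ for all $j\in J_1$. The map $\Psi=r\Phi^{-1}$ has singular values $1,r,\dots,r$, so it multiplies areas by at most $r$. Also,

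$$\|\Psi y_l\|=\frac r{a_l}\ge\frac1{\sqrt2},\qquad\|\Psi y_j\|\ge\frac1{\sqrt2}-\sqrt2\,d(y_j,y_l)\ge\frac1{2\sqrt2}.$$

Since $\Psi y_j$ is parallel to $z_j$,

$$d(z_j,z_l)\le\frac{r\,d(y_j,y_l)}{\|\Psi y_j\|\,\|\Psi y_l\|}<r\qquad(j\in J_1).$$

This contradicts the minimality of $r$. ∎

**Reduction to a penalized regression:** Take $e$ from the lemma, and put $\delta_j=d(z_j,e)$ and $\Delta=\mathrm{diag}(\delta_j^2)$. Changing the sign of a profile changes neither $\pi_i$ nor $d$. We may therefore assume that $\|z_j-e\|^2\le2\delta_j^2$.

We have $y^THy=\min_t\{\|W(y-t\mathbf 1)\|^2+t^2\}$. On $\mathcal E$, this gives

$$cN^{-2}\|PXy\|^2\le y^THy\le CN^{-1}\|y\|^2.\tag{10}$$

For the first inequality, use $PXy=PSW(y-t\mathbf 1)+tP\Xi\mathbf 1$. For the second, take $t$ to be the mean of $y$ and use $WP=S^{-1}\Xi P$.

Fix $v$ with $v_i=1$, and write $Q=\mathrm{Tr}(V^THV)$. Equations 5 and 10 give $N^{-1}v^T\Delta v\le CQ$. Since $\|V-ve^T\|_F^2\le2v^T\Delta v$, Equation 10 also gives $v^THv\le CQ$.

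Let $t$ attain the minimum defining $v^THv$, and put $y=v-t\mathbf 1$. Using $\mathrm{Tr}\,\Delta\le N$, we find

$$N^{-2}\big(\|Xy\|^2+Ny^T\Delta y\big)+t^2\le CQ.$$

Either $|t|\ge1/2$ or $|y_i|\ge1/2$. Therefore, with probability tending to one,

$$\pi_i\ge\frac c{1+\kappa}\min\Big\{1,\frac{\rho_i}{N^2}\Big\},\qquad\rho_j=\min_{y_j=1}\big\{\|Xy\|^2+Ny^T\Delta y\big\}.\tag{11}$$

**Lower bound on the precision:** Define the symmetric matrix $G$ by

$$x^TGx=\min_y\{\|x-Xy\|^2+Ny^T\Delta y\},$$

and define $G_j$ in the same way with the constraint $y_j=0$. Then $G_j$ is independent of $x_j$, and $\rho_j=N\delta_j^2+x_j^TG_jx_j$. Since $G=I-X(X^TX+N\Delta)^{-1}X^T$,

$$g:=\mathrm{Tr}\,G=\sum_jN\delta_j^2/\rho_j.$$

We have $0\preceq G\preceq G_j\preceq I$, and $G_j-G$ has rank at most one. In addition, $G_j$ fixes any vector orthogonal to the other $N-1$ columns. Hence $\max\{1,g\}\le\mathrm{Tr}\,G_j\le g+1$.

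Choosing $y_l=1/(N-1)$ for all $l\ne j$ shows that $\mathbb E\,\mathbf 1^TG_j\mathbf 1\le2(\nu+1)$. Thus $Z_j=x_j^TG_jx_j/\mathrm{Tr}\,G_j$ satisfies

$$\mathbb EZ_j\le\nu+\mathbb E\,\mathbf 1^TG_j\mathbf 1\le C.$$

Let $M\in[1,N+1]$ be the unique solution of

$$M=1+\sum_jp_j,\qquad p_j=\frac{N\delta_j^2}{N\delta_j^2+M}.$$

If $g+1\le M$, then $\rho_j\le(1+Z_j)(N\delta_j^2+M)$. The Cauchy–Schwarz inequality then gives

$$g+1\ge1+\sum_j\frac{p_j}{1+Z_j}\ge\frac{M^2}{M+\sum_jp_jZ_j}.$$

The resulting lower bound on $g+1$ is trivial if $g+1>M$. Consequently $\mathbb E[M/(g+1)]\le C$. Now $\rho_i\ge N\delta_i^2+Z_i(g+1)/2$. By (S1) and Markov's inequality,

$$\rho_i\ge c_\epsilon(N\delta_i^2+M)$$

with probability at least $1-\epsilon/4$.

To compare this with Equation 3, take $J=\{j:N\delta_j^2\le M\}$. The equation for $M$ gives $N-|J|\le2M$ and $\sum_{j\in J}\delta_j^2\le2M^2/N$. Hence $ND\le4M$. Also $p_j\ge\delta_j^2/3$, so the triangle inequality gives $NO_i\le2N\delta_i^2+6M$. It follows that $\rho_i\ge c_\epsilon(1+ND+NO_i)$. Since $1+ND+NO_i\le2N^2$, Equation 11 proves the upper bound in Equation 4.

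**Upper bound on the precision:** We now let $(J,e)$ attain the minimum in Equation 3, and redefine

$$\delta_j=d(z_j,e),\qquad M=1+ND,\qquad\lambda=M^2/N.$$

If $M\ge N/10$, it suffices to use $\pi_i\le4\|x_i\|^2/N^2$ on $\mathcal E$ and Markov's inequality. Assume therefore that $M<N/10$.

Delete four indices from $J$, including $i$ if it is present. Then $k=N-|J|$ satisfies $4\le k\le5M$, and

$$|J|\ge N/2,\qquad\sum_{j\in J}\delta_j^2\le\lambda\le M,\qquad\sum_j\delta_j^2\le6M.$$

Choose signs so that $u_j=z_j-e$ satisfies $\|u_j\|^2\le2\delta_j^2$. Let $\mathcal S$ be the span of the matrices $x_jz_j^T$, $j\in J$. Define $G_*$ by $x^TG_*x=\mathrm{dist}(xe^T,\mathcal S)^2$, using the Frobenius norm. This matrix is independent of $x_i$. On $\mathcal E$, Equation 2 gives

$$N^2\pi_i\le4\,\mathrm{dist}(x_iz_i^T,\mathcal S)^2\le16\delta_i^2\|x_i\|^2+8x_i^TG_*x_i.\tag{12}$$

We bound the two terms of $\mathbb E\,x_i^TG_*x_i=\mathbb E\,\mathbf 1^TG_*\mathbf 1+\nu\,\mathbb E\,\mathrm{Tr}\,G_*$. Approximating $\mathbf 1e^T$ by the average of the $x_jz_j^T$ over $J$ gives

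$$\mathbb E\,\mathbf 1^TG_*\mathbf 1\le\frac{2\nu N}{|J|}+\frac2{|J|}\sum_{j\in J}\mathbb E\|x_j\|^2\|u_j\|^2\le CM.$$

For the trace, let $Y$ consist of the columns indexed by $J$. Put $K=(Y^TY+\lambda I)^{-1}Y^T$ and

$$g=\lambda\,\mathrm{Tr}(YY^T+\lambda I)^{-1}=\|I-YK\|_F^2+\lambda\|K\|_F^2.$$

With $G_j=\lambda(YY^T-x_jx_j^T+\lambda I)^{-1}$, the Schur complement formula gives

$$g-k=\sum_{j\in J}\frac\lambda{\lambda+x_j^TG_jx_j}.$$

Because $\mathrm{Tr}\,G_j\ge g\ge k\ge4$, (S2) yields $\mathbb E[g(g-k)]\le CN\lambda=CM^2$. The inequality $g^2\le k^2+2g(g-k)$ then gives $\mathbb Eg^2\le CM^2$.

Use column $a$ of $K$ as the coefficient vector in the distance defining $(G_*)_{aa}$. Summing over $a$ gives

$$\mathrm{Tr}\,G_*\le2g+2\sum_{j,l\in J}\Omega_{jl}\langle u_j,u_l\rangle,\qquad\Omega=(KK^T)\circ(Y^TY)\succeq0,\tag{13}$$

where $\circ$ is the entrywise product. The columns of $Y$ are exchangeable, so $\mathbb E\Omega$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$. Its eigenvalue along $\mathbf 1$ is at most one, because $\mathbf 1^T\Omega\mathbf 1=\|YK\|_F^2\le|J|$. Its other eigenvalue is at most

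$$\frac{\mathbb E\,\mathrm{Tr}\,\Omega}{|J|-1}\le\frac{\mathbb E[g\max_j\|x_j\|^2]}{\lambda(|J|-1)}\le\frac{CM}\lambda.$$

The last step uses the Cauchy–Schwarz inequality and

$$\mathbb E\max_j\|x_j\|^4\le2(\mathbb E\|x_1\|^2)^2+2\sum_j\mathrm{Var}\|x_j\|^2\le CN^2.$$

Since $\sum_{j\in J}\|u_j\|^2\le2\lambda$, Equation 13 gives $\mathbb E\,\mathrm{Tr}\,G_*\le CM$.

Finally, $N\delta_i^2\le2NO_i+2\sum_j\delta_j^2\le2NO_i+12M$. The right side of Equation 12 therefore has expectation at most $C(1+ND+NO_i)$. Markov's inequality proves the lower bound in Equation 4 and completes the proof of Theorem 2. ∎

### Poisson-like noise

We return to the two-stimulus model of Orhan and Ma. The weights are $W_{11}=W_{22}=w$ and $W_{12}=W_{21}=1-w$, and we write $\tau=2w-1\in(0,1)$. The tuning functions are $\alpha e^{\gamma(\cos(s-\phi_k)-1)}$, with $\alpha,\gamma>0$ and equally spaced $\phi_k$.

Responses are Gaussian, and a neuron with mean $\mu$ has variance $\mu^p$. Additive noise is the case $p=0$, and Poisson-like noise is $p=1$. The correlation matrix is

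$$R=(1-c_0)I+c_0\Gamma\otimes E,\qquad\Gamma=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix}.$$

In this subsection, $\langle\cdot\rangle$ denotes the average over $\phi\in[0,2\pi)$.

**Theorem 3.** *Fix $0<p<2$, $0<c_0<1$ and $0\le\beta<1$.*

*(a) Put $\psi=|s_1-s_2|/2$, $t=\operatorname{artanh}\tau$ and $\zeta(\phi)=\operatorname{sech}^2(t+\gamma\sin\psi\sin\phi)$. With the other parameters fixed,*

$$\lim_{n\to\infty}\mathcal C_1=\frac{1/2}{1-2\sin^2\psi\,\langle\zeta\cos^2\phi\rangle}+\frac{1/2}{1-2\cos^2\psi\,\langle\zeta\sin^2\phi\rangle}>1.\tag{14}$$

*For some $\gamma$ and $\psi$, this limit is not monotone in $w$.*

*(b) For $s_1=0$ and $s_2=\pi$,*

$$\lim_{\gamma\to0}\lim_{L\to\infty}\lim_{n\to\infty}\lim_{\alpha\to\infty}\mathcal C_1=\frac{1+\beta}2\Big(\frac{2-p}{2-p\tau^2}\Big)^2+\frac{1-\beta}{2\tau^2}.\tag{15}$$

**The FIM for large $n$:** Let $h=\mu^{-p/2}\partial_v\mu$ and $\Lambda=\frac p2\,\mathrm{diag}(\partial_v\log\mu)$. The formula for Gaussian Fisher information (Abbott and Dayan, 1999) becomes

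$$v^T\mathcal Iv=h^TR^{-1}h+\mathrm{Tr}\,\Lambda^2+\mathrm{Tr}(R^{-1}\Lambda R\Lambda).\tag{16}$$

Following Sompolinsky et al. (2001), we use the Fourier coefficients of the correlation kernel,

$$\omega_m=\frac{1-(-1)^me^{-\pi/L}}{\pi L(m^2+L^{-2})}>0.$$

The eigenvalues of $E$ are $n\sum_{l\equiv m\ (\mathrm{mod}\ n)}\omega_l$. If $h$ samples a smooth $\mathbb C^2$-valued function with Fourier coefficients $\hat h_m$, diagonalization gives

$$h^*R^{-1}h\longrightarrow\frac1{c_0}\sum_m\frac{\hat h_m^*\Gamma^{-1}\hat h_m}{\omega_m}<\infty.\tag{17}$$

Dominated convergence applies because the discrete coefficients, for $|m|\le n/2$, decay faster than any power uniformly in $n$.

**Proof of (a):** Put $\Theta=I-(1-c_0)R^{-1}\succeq0$. Its eigenvalues at frequency $m$ are at most $\min\{1,O(n/(1+m^2))\}$, so $\mathrm{Tr}\,\Theta=o(n)$. The last term of Equation 16 equals

$$\mathrm{Tr}\,\Lambda^2-\mathrm{Tr}(\Theta\Lambda^2)+c_0\mathrm{Tr}[R^{-1}\Lambda(\Gamma\otimes E)\Lambda].$$

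Let $\chi_{am}$ equal $e^{\mathrm im\phi_k}$ on group $a$ and zero on the other group. Since $\Gamma\preceq2I$, the final trace lies between zero and

$$2\sum_{a,m}\omega_m(\Lambda\chi_{am})^*R^{-1}(\Lambda\chi_{am}).$$

Each quadratic form here is $O(1)$ for fixed $m$ by Equation 17, and $O(n)$ uniformly in $m$. The sum is therefore $o(n)$. It follows that

$$n^{-1}v^T\mathcal Iv\longrightarrow\frac{p^2}2\sum_a\langle(\partial_v\log\mu_a)^2\rangle.$$

In this limit we may take $s_1=\psi$ and $s_2=-\psi$. By symmetry, the eigenvectors are $(1,1)$ and $(1,-1)$, and the two groups contribute equally along each. With $u=\tanh(t+\gamma\sin\psi\sin\phi)$, the corresponding derivatives of $\log\mu_1$ are

$$\gamma(\cos\psi\sin\phi-u\sin\psi\cos\phi),\qquad\gamma(u\cos\psi\sin\phi-\sin\psi\cos\phi).$$

On squaring and averaging, the cross terms vanish under $\phi\mapsto\pi-\phi$. The unmixed code has $u=1$. Comparing the inverse eigenvalues gives Equation 14.

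For the last claim, fix $\xi=\gamma\sin\psi$ and let $\gamma\to\infty$. Equation 14 tends to

$$\frac12+\frac1{2(1-k(t))},\qquad k(t)=2\langle\sin^2\phi\,\operatorname{sech}^2(t+\xi\sin\phi)\rangle<1.$$

We have $k(0)\le2/\xi^2$. For large $\xi$, integrating over $|\phi-3\pi/2|\le\xi^{-1/2}$ gives $k(\xi)\ge c\,\xi^{-1/2}$. Hence, for large $\xi$ and then large $\gamma$, the cost at $t=\xi$ exceeds the cost at a small positive $t$. Since the cost tends to one as $t\to\infty$, it is not monotone. ∎

**Proof of (b):** The first term of Equation 16 is proportional to $\alpha^{2-p}$, and the others do not depend on $\alpha$. The two inner limits therefore leave the form in Equation 17.

As $L\to\infty$, the quantity $1/(L^2\omega_m)$ tends to $m^2$ for even $m$ and to zero for odd $m$. It is $O(1+m^2)$ uniformly for $L\ge1$. Thus only the even harmonics remain.

Up to a common factor independent of $w$, the profile of group $a$ for stimulus $j$ is

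$$W_{aj}\Big[(-1)^{j-1}\gamma\sin\phi+\frac{\gamma^2}2\Big(1-(-1)^{a+j}\frac{p\tau}2\Big)\sin2\phi+O(\gamma^3)\Big].$$

The remainder estimate also holds for the derivative in $\phi$. The limiting FIM is consequently proportional to $\tilde W^T\Gamma^{-1}\tilde W$, where $\tilde W_{aj}=W_{aj}(1-(-1)^{a+j}p\tau/2)$. Its eigenvalues along $(1,\pm1)$ are

$$\frac{(1-p\tau^2/2)^2}{1+\beta},\qquad\frac{\tau^2(1-p/2)^2}{1-\beta}.$$

Both are positive. Averaging their reciprocals and dividing by the value at $\tau=1$ gives Equation 15. ∎

## Results

### Further mixing is harmful at every set size

Suppose each group gives weight $w$ to its own stimulus and divides the rest equally. The weight matrix is

$$W_\tau=\tau I+(1-\tau)\mathbf 1\mathbf 1^T/N,\qquad\tau=\frac{Nw-1}{N-1}.$$

For $0<\tau'<\tau\le1$, we have $W_{\tau'}=W_{\tau'/\tau}W_\tau$. By Theorem 1, under additive noise the variance of every stimulus is strictly decreasing in $w\in(1/N,1]$, and the cost is at most $\tau^{-2}$. The case $N=2$ gives the theorem of Orhan and Ma without the large-population approximation, homogeneous tuning or exponential correlations. The comparison also covers biased decoders and arbitrary loss functions, since further mixing cannot lower any Bayes risk.

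### Dependence of the cost on set size and stimulus similarity

For random weights and bounded $\kappa$, Theorem 2 gives

$$\mathcal C_i\asymp\frac{N^2}{1+ND+NO_i}.$$

Here $\asymp$ means equality up to constant factors, with any prescribed probability below one. The cost is thus always at least linear and at most quadratic in set size. Three examples show how the stimuli determine the rate.

**Identical stimuli:** Here $D=O_i=0$, and the cost is of order $N^2$. Orhan and Ma fitted an exponent of about $2.2$ to this ensemble for $N\le6$. The asymptotic exponent is $2$.

**Stimuli spread over an arc:** Suppose $\mathbf f$ is twice continuously differentiable, with $\mathbf f'(s_0)$ and $\mathbf f''(s_0)$ linearly independent. Place the stimuli evenly on a short arc of length $\delta$ around $s_0$. Then $d(z_j,z_l)\asymp|s_j-s_l|$, with constants depending on the population. This gives $D=O(\delta)$ and $O_i=O(\delta^2)$. Conversely, for any $e$ and any $J$ with $|J|>N/2$,

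$$\sum_{j\in J}d(z_j,e)^2\ge\frac1{4|J|}\sum_{j,l\in J}d(z_j,z_l)^2\ge cN\delta^2.$$

Smaller sets $J$ contribute at least $1/2$ in Equation 3. Hence $D\asymp\delta$ and

$$\mathcal C_i\asymp\frac{N^2}{1+N\delta}.$$

The growth changes from quadratic to linear at a set size of order $1/\delta$.

**A few odd stimuli:** Suppose $k$ stimuli share one profile, where $1\le k\le N/2$, and the others share a second profile at a fixed positive distance. A set $J$ either omits at least $k/2$ indices or retains at least $k/2$ of each kind. Discarding the minority gives $D\le k/N$, so $D\asymp k/N$. A majority stimulus has $O_i\asymp k/N$ and cost of order $N^2/k$. A minority stimulus has $O_i\asymp1$ and cost of order $N$. A single odd stimulus therefore incurs a cost smaller by a factor of order $N$, although the weights do not favor it.

### Mixing can be beneficial under Poisson-like noise

At fixed gain and for large $n$, Theorem 3(a) shows that every mixed two-stimulus code is less accurate than the unmixed code. Stronger mixing, however, can be better than weaker mixing.

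At high gain, even the comparison with the unmixed code can reverse. For every $0<p<2$ and every $w\in(1/2,1)$, Equation 15 is below one when $\beta$ is close enough to one. For $p=1$, $\beta=0.9$ and $w=0.75$, it is about $0.51$. For $p=1$, it approaches $1/4$ as $\beta\to1$ and then $\tau\to0$. Finite parameter values come arbitrarily close to these limits. Among the variance laws $\mu^p$ with $0\le p<2$, additive noise is therefore the only one for which mixing is harmful at all parameter values.

## Discussion

Orhan and Ma proposed that mixing could produce set size effects without a limit on total neural activity. Theorem 2 proves this for independently drawn weight vectors under additive noise. It also shows that identical stimuli, the case they simulated, give the largest possible order of growth.

The closest mathematical results concern multiuser communication. When $B=0$, our FIM is the Gram matrix of the tensor products of the columns of $W$ with the profiles $z_j$. Hanly and Tse (2001) and Cottatellucci and Müller (2007) studied linear receivers with this structure. They obtained exact large-system limits for a fixed limiting distribution of profiles, and our leave-one-out equations follow that tradition. At the other extreme, the $N^2$ scale for identical profiles reflects the familiar ill-conditioning of square random matrices (Rudelson and Vershynin, 2008). Theorem 2 connects these regimes uniformly, including profiles that approach each other at any rate and any number of outliers. It also allows normalized nonnegative weights and shared noise.

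Lower bounds on the least eigenvalue of related products are known when both factors are randomly perturbed (Bhaskara et al., 2014) or both are deterministic (Horn et al., 2026; Luo and Yang, 2026). Those results do not give matching bounds on the individual variances.

The two parts of Theorem 3 have different mechanisms. In part (a), information carried by the response variances dominates, as it does for a single stimulus (Shamir and Sompolinsky, 2004; Ecker et al., 2011). In part (b), dividing the mixed signal by its standard deviation moves it into harmonics with little correlated noise. These examples use limiting parameter regimes, so they do not contradict the computations of Orhan and Ma. They also depend on the noise model. With independent Poisson counts, reassigning each spike from group $b$ to group $a$ with probability $T_{ab}$ simulates further mixing, which therefore cannot help.

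Theorem 2 does not determine the leading constants, and it does not cover the circulant weight matrices that Orhan and Ma also simulated. The corresponding set size law under Poisson-like noise remains open.
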